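\documentclass[letterpaper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathtools,titlesec}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathrm F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bal}{\boldsymbol\alpha}
\newcommand{\bbe}{\boldsymbol\beta}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\sA}{\mathsf A}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
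\titleformat{\section}[block]{\normalfont\filcenter}{\large\Roman{section}.}{.7em}{\large\scshape}
\titleformat*{\paragraph}{\itshape\mdseries}

\begin{document}
\title{\bfseries Hadamard products of sample covariance matrices\\ with correlated samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $M=\bigodot_{i=1}^k\frac1{d_i}X^{(i)}{X^{(i)}}^\top$ for fixed $k$, $d_i\to\infty$ and $\frac n{d_1\cdots d_k}\to\gamma$. The matrices $X^{(i)}$ are independent, but their rows are not: they are linear combinations, with correlation matrix $T^{(i)}$, of independent vectors satisfying a fourth moment condition. Suppose that the spectrum of $R=\bigodot_iT^{(i)}$ has a limit of mean one. We prove that $M$ has the same limiting spectrum as the Gaussian separable model with sample correlation $R$ if and only if, for every nonempty proper set $S$ of factors, almost all of the trace of $\bigodot_{i\in S}T^{(i)}$ comes from eigenvalues of size $o(\prod_{i\notin S}d_i)$.
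\end{abstract}

\section{Introduction and main results}

The spectrum of $\frac1dXX^\top$, where the rows of $X\in\R^{n\times d}$ are $n$ samples, responds to two kinds of correlation. The first is correlation between the coordinates of a sample. Its study goes back to Marchenko and Pastur \cite{MP67}, and Bai and Zhou \cite{BZ08} found the limit for any independent samples whose quadratic forms concentrate. The second is correlation between different samples. It leads to the separable model $X=T^{1/2}Y\Sigma^{1/2}$, whose limit is obtained by a free multiplicative convolution with the spectrum of $T$ \cite{Zha06,PS09}; see \cite{Dei26} for a recent extension.

Machine learning gives rise to entrywise products of such matrices,
\[
M=\bigodot_{i=1}^k\frac1{d_i}X^{(i)}{X^{(i)}}^\top,\qquad X^{(i)}\in\R^{n\times d_i},
\]
with $n$ of order $d_1\cdots d_k$. One term of the neural tangent kernel has this form \cite{BP25}. So does the product kernel on pairs, for instance of users and items, and there the samples are dependent because one user belongs to many pairs.

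For independent factors with independent rows, the limiting spectrum of $M$ is known. The isotropic case is treated in \cite{AHH12,Lyt18,CYY22,AB25}. Benigni and Zaklani \cite{BZ26}, whose paper is our starting point, allow a covariance $\Sigma^{(i)}$ within each row and show that it enters through $\bigotimes_i\Sigma^{(i)}$. Recent local laws \cite{FMPW26,MM26} and results on tensor powers \cite{CM26} allow other forms of dependence within a sample, but they too require independent samples.

We ask \emph{how much correlation between samples a Hadamard product can tolerate}. If the rows of $X^{(i)}$ have correlation matrix $T^{(i)}$, matching covariances suggests the separable model with $T=\bigodot_iT^{(i)}$ and $\Sigma=\bigotimes_i\Sigma^{(i)}$. The theorem of Bai and Zhou does not apply, since the underlying data matrix has neither independent rows nor independent columns. Nor can the factors be whitened, since conjugation does not commute with $\odot$. The suggested limit is sometimes wrong, and we give a sharp criterion for it to be right. Throughout, $k\geqslant2$ is fixed and all matrices and dimensions may depend on $n$.

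\begin{assumption}\label{as:model}
For $i\in[k]$ we have $X^{(i)}=L^{(i)}Z^{(i)}$, where $L^{(i)}\in\R^{n\times m_i}$ is deterministic with rows of norm one and $m_i$ is arbitrary. The matrices $Z^{(i)}\in\R^{m_i\times d_i}$ are independent and have independent rows. Each row $z$ of $Z^{(i)}$ is centered, has covariance $\Sigma^{(i)}$, and satisfies
\begin{equation}\label{eq:quad}
\Var(z^\top Bz)\leqslant\kappa\|B\|_\F^2\qquad\text{for all }B\in\R^{d_i\times d_i}.
\end{equation}
Moreover $\Tr\Sigma^{(i)}=d_i$, $\|\Sigma^{(i)}\|\leqslant C_0$, and the empirical eigenvalue distribution of $\Sigma^{(i)}$ converges weakly to $\mu_i$. The constants $\kappa$ and $C_0$ do not depend on $n$.
\end{assumption}

The correlation matrix of the samples is $T^{(i)}=L^{(i)}{L^{(i)}}^\top$, and every correlation matrix can occur. The cumulant condition of \cite{BZ26} gives \eqref{eq:quad} with $\kappa=2C_0^2+\kappa_4$. Up to our normalization of the trace, their model is thus the case $L^{(i)}=I$.

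\begin{assumption}\label{as:dim}
As $n\to\infty$, we have $d_{\min}\coloneqq\min_id_i\to\infty$ and $n/N\to\gamma\in(0,\infty)$, where $N\coloneqq d_1\cdots d_k$.
\end{assumption}

\begin{definition}
Let $\mu=\mu_1\circledast\dots\circledast\mu_k$ be the law of a product of independent variables with laws $\mu_i$. We denote by $\nu$ the probability measure whose Stieltjes transform solves
\[
s(z)=\Big(-z+\int\frac{t\,\mu(\mathrm dt)}{1+\gamma ts(z)}\Big)^{-1}.
\]
\end{definition}

This is the limiting spectrum of $\frac1NY\Sigma Y^\top$, where $\Sigma=\bigotimes_i\Sigma^{(i)}$ and $Y\in\R^{n\times N}$ is standard Gaussian. It is the limit for independent samples. (That limit is denoted $\mu^\gamma_{\mathrm{MP}}\boxtimes\mu$ in \cite{BZ26}. We avoid this notation because, with the usual meaning of $\boxtimes$, that measure has second moment $\gamma+\int t^2\mathrm d\mu$, while $\nu$ has $1+\gamma\int t^2\mathrm d\mu$.)

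\begin{definition}
For $S\subseteq[k]$ and $a>0$, set
\[
d_S=\prod_{i\in S}d_i,\qquad T_S=\bigodot_{i\in S}T^{(i)},\qquad
\theta_S(a)=\frac1n\Tr\big[T_S\,\one(T_S>a\,d_{S^c})\big],\qquad R=T_{[k]}.
\]
Here $T_\emptyset$ is the all-ones matrix. We call $S$ \emph{proper} if $S\neq\emptyset$ and $S\neq[k]$.
\end{definition}

Since $\Tr T_S=n$, the number $\theta_S(a)$ is the fraction of the trace carried by eigenvalues above $a\,d_{S^c}$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:model} and \ref{as:dim} hold, and let the empirical eigenvalue distribution of $R$ converge weakly to $\rho$. If
\begin{equation}\label{eq:C}
\theta_S(\eps)\xrightarrow[n\to\infty]{}0\qquad\text{for every proper }S\text{ and every }\eps>0,
\end{equation}
then the empirical eigenvalue distribution of $M$ converges weakly in probability to $\rho\boxtimes\nu$. Conversely, if $\rho$ has mean one and this convergence holds, then \eqref{eq:C} holds.
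\end{theorem}

Condition \eqref{eq:C} holds when the effective sample size $n^2/\Tr T_S^2$ of each proper group of factors is much larger than its dimension $d_S$. In particular it holds when the $\|T^{(i)}\|$ are bounded. The hypothesis on the mean of $\rho$ says that the eigenvalues of $R$ are uniformly integrable. It cannot be removed from the converse: if all samples coincide, then $M$ has rank at most one and $\rho=\delta_0$, but \eqref{eq:C} fails.

We give two applications, both under Assumptions \ref{as:model} and \ref{as:dim}. In them, ``$M$ has limit $\lambda$'' refers to weak convergence in probability of the empirical eigenvalue distribution. The first concerns time series.

\begin{corollary}\label{cor:time}
Let $\omega$ be uniform on the circle, and let $*$ be convolution for the uniform probability measure.
\begin{enumerate}
\item[(i)] Suppose that $T^{(i)}_{pq}=\E[e^{\mathrm i(p-q)\omega}f_i(\omega)]$ for fixed spectral densities $f_i\in L^1$. Then $M$ has limit $\rho\boxtimes\nu$, where $\rho$ is the law of $(f_1*\dots*f_k)(\omega)$.
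\item[(ii)] Suppose that $T^{(i)}_{pq}=e^{-|p-q|/h_i}$ with $h_i=h_i(n)>0$ and $\prod_ie^{-1/h_i}\to r\in[0,1)$. Let $\rho$ be the law of $\frac{1-r^2}{1-2r\cos\omega+r^2}$. Then $M$ has limit $\rho\boxtimes\nu$ if and only if $\min_{i\in S}h_i=o(d_{S^c})$ for every proper $S$.
\end{enumerate}
\end{corollary}

Part (i) requires no rate of decay of the correlations, so it covers arbitrarily long memory. The second application concerns samples that share some of their factors.

\begin{corollary}\label{cor:design}
Let $(a_1(p),\dots,a_k(p))_{p\in[n]}$ be distinct deterministic tuples, and let row $p$ of $X^{(i)}$ be row $a_i(p)$ of $Z^{(i)}$. Set $\deg_S(p)=\#\{q:a_i(q)=a_i(p)\text{ for all }i\in S\}$. Then $M$ has limit $\nu$ if and only if, for $p$ uniform in $[n]$ and every proper $S$, we have $\deg_S(p)/d_{S^c}\to0$ in probability.
\end{corollary}

For $k=2$ the samples are the edges of a bipartite graph. The limit for independent samples persists exactly when the endpoints of a typical edge have degrees $o(d_2)$ and $o(d_1)$. Thus any $m_i\gg d_i$ independent vectors can do the work of $n\asymp d_1d_2$. At the threshold the limit can be of a different nature. For the complete bipartite graph with $m_i/d_i\to\gamma_i$ and $\Sigma^{(i)}=I$, the matrix $M$ is a Kronecker product and has limit $\mu_{\mathrm{MP}}^{\gamma_1}\circledast\mu_{\mathrm{MP}}^{\gamma_2}$. We do not classify the limits that occur when \eqref{eq:C} fails, although Proposition \ref{prop:univ} shows that they are the same as for Gaussian data.

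None of the $2^k-2$ conditions in \eqref{eq:C} is redundant. Given a proper $S_0$, take $a_i(p)=\lceil p/d_{S_0^c}\rceil$ for $i\in S_0$ and $a_i(p)=p$ otherwise. Then only the condition for $S_0$ fails.

The proof views $M$ as a compression of a Kronecker product of Wishart matrices. Such locally invariant matrices are studied in tensor free probability \cite{NP25}, where convergence of all tensor trace invariants is a hypothesis. Here those invariants may diverge, and we use only the spectra of the $T_S$. These are squared singular values of flattenings of one tensor, which are known to control the norm of a matrix chaos \cite{HP93,BLNvH}. We credit the other tools where they are used.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$. The operator, Frobenius and Schatten norms are $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_p$. The constant $C$ depends only on $k$, $\kappa$ and $C_0$, and may change from line to line.

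\section{Proof of the main result}

Let $u_p^{(i)}\in\R^{m_i}$ be row $p$ of $L^{(i)}$, and let $U$ be the matrix whose $n$ columns are $\bigotimes_iu_p^{(i)}$. Then $U^\top U=R$. Put $G_i=d_i^{-1/2}{Z^{(i)}}^\top$. For a deterministic matrix $V$ of the same size as $U$, define
\[
A(V)=(G_1\otimes\dots\otimes G_k)V\in\R^{N\times n},\qquad M(V)=A(V)^\top A(V).
\]
Then $M=M(U)$. Since $\E G_i^\top G_i=I$, we have $\E M(V)=V^\top V$ and $\E\|A(V)\|_\F^2=\|V\|_\F^2$.

Let $\widetilde G$ have independent $\mathcal N(0,\Sigma/N)$ columns. Define $\widetilde A(V)$, $\widetilde M(V)$ and $\widetilde M$ in the same way, with $\widetilde G$ in place of $\bigotimes_iG_i$. Then $\widetilde M(V)$ has the law of $\frac1N(V^\top V)^{1/2}Y\Sigma Y^\top(V^\top V)^{1/2}$, so the following classical result applies to $\widetilde M$.

\begin{theorem}[\cite{Voi91,BV93,Zha06}]\label{thm:sep}
Let $Y\in\R^{n\times N}$ be standard Gaussian with $n/N\to\gamma$. Let $R,\Sigma\succeq0$ be deterministic with limiting spectra $\rho$ and $\mu$, and let $\|\Sigma\|$ be bounded. Then the empirical eigenvalue distribution of $\frac1NR^{1/2}Y\Sigma Y^\top R^{1/2}$ converges weakly in probability to $\rho\boxtimes\nu$. The mean of this measure is the product of the means of $\rho$ and $\mu$.
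\end{theorem}

Our task is to compare $M$ with $\widetilde M$. We regard $V$ as a tensor with legs $1,\dots,k$, of dimensions $m_i$, and a leg $0$ of dimension $n$. The \emph{flattening} $V_S$ is the matrix whose rows are indexed by the legs in $S\subseteq[k]$ and whose columns are indexed by the other legs, including $0$. Set
\[
\|V\|_{(S)}=\frac{\|V_S\|}{\sqrt{d_{S^c}}},\qquad
|V|=\|V\|_{(\emptyset)}=\frac{\|V\|_\F}{\sqrt N},\qquad
\|V\|_*=\max_{S\subseteq[k]}\|V\|_{(S)}.
\]
We call a sequence of tensors \emph{bounded} if $\sup_n\|V\|_*<\infty$.

The $u_p^{(i)}$ are unit vectors, so $U_SU_S^\top=\sum_pu_p^S{u_p^S}^\top$ with $u_p^S=\bigotimes_{i\in S}u_p^{(i)}$. This matrix has the same nonzero eigenvalues as $T_S$. Let $P_{S,a}$ be its spectral projection on $(a\,d_{S^c},\infty)$, and split $U=U^{\leqslant}+U^{>}$ by setting $U^>_S=P_{S,a}U_S$. The two parts are orthogonal, and
\begin{equation}\label{eq:split}
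\|U^\leqslant\|_{(S)}\leqslant\sqrt a,\qquad\|U^>\|_\F^2=n\,\theta_S(a),\qquad\rank P_{S,a}\leqslant\frac n{a\,d_{S^c}}.
\end{equation}

We first reduce to Gaussian data. We then bound the Wick expansion by the norms $\|\cdot\|_{(S)}$ and show that all these norms can be truncated at once. Both directions of the theorem rest on these three steps.

\paragraph{Reduction to Gaussian data.}
Let $F(A)=\log\det(I+A^\top A)$. Its gradient $2A(I+A^\top A)^{-1}$ has norm at most one, so
\begin{equation}\label{eq:lip}
|F(A)-F(A')|\leqslant\|A-A'\|_1\leqslant\sqrt{\rank(A-A')}\,\|A-A'\|_\F.
\end{equation}
We use Lindeberg's replacement method, as in \cite{Cha06}. One row of $Z^{(i)}$ contributes a perturbation of $A(V)$ that can have large rank and large norm. The next lemma handles it.

\begin{lemma}\label{lem:swap}
Let $z,z'\in\R^d$ be centered and satisfy \eqref{eq:quad}. Suppose they have the same covariance, of trace $d$ and norm at most $C_0$. Put $x=z/\sqrt d$ and $x'=z'/\sqrt d$. For all deterministic $A_0\in\R^{dd'\times n}$ and $B\in\R^{d'\times n}$,
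\[
|\E F(A_0+x\otimes B)-\E F(A_0+x'\otimes B)|\leqslant Cd^{-1/6}\|B\|_\F^2.
\]
\end{lemma}

\begin{proof}
Let $K=d^{1/6}$. By \eqref{eq:lip}, deleting the singular values of $B$ above $K$ changes each expectation by at most $\|B\|_\F^2/K$. We may therefore assume $\|B\|\leqslant K$.

Write $\widehat A=\left(\begin{smallmatrix}0&A\\-A^\top&0\end{smallmatrix}\right)$, so that $F(A)=\log\det(I+\widehat A)$. Let
\[
H=(I+\widehat A_0)^{-1},\qquad J=\diag(x\otimes I_{d'},I_n),\qquad Q=J^\top HJ.
\]
Since $\widehat{x\otimes B}=J\widehat BJ^\top$, we have
\[
F(A_0+x\otimes B)-F(A_0)=\Phi(Q),\qquad\text{where }\Phi(Q)\coloneqq\log\det(I+\widehat BQ).
\]
The matrix $\bar Q=\E Q$ is the same for $z$ and $z'$. It thus suffices to show that $|\E\Phi(Q)-\Phi(\bar Q)|\leqslant CK^2d^{-1/2}\|B\|_\F^2$.

Let $\mathcal C_c$ be the convex set of matrices $Q'$ with $\|Q'y\|^2\leqslant c\langle y,Q'y\rangle$ for all $y$. Antisymmetry of $\widehat A_0$ gives $\langle y,Hy\rangle=\|Hy\|^2$. Hence $\|H\|\leqslant1$ and $Q\in\mathcal C_{1+\|x\|^2}$, and by Cauchy--Schwarz $\bar Q\in\mathcal C_2$.

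If $Q'\in\mathcal C_c$ and $v=(I+\widehat BQ')y$, then $\langle v,Q'y\rangle=\langle y,Q'y\rangle$, so $\|Q'y\|\leqslant c\|v\|$. It follows that $I+\widehat BQ'$ is invertible and $\|Q'(I+\widehat BQ')^{-1}\|\leqslant c$. As $0\in\mathcal C_c$, the determinant is positive on $\mathcal C_c$. The first two derivatives of $\Phi$ at $Q'$ in a direction $\Delta$ are $\Tr(\Theta\Delta)$ and $-\Tr(\Theta\Delta\Theta\Delta)$, where
\[
\Theta=\Theta(Q')=\widehat B-\widehat BQ'(I+\widehat BQ')^{-1}\widehat B.
\]
Let $b=\diag(b_1,b_2)$ with $b_1=(BB^\top)^{1/4}$ and $b_2=(B^\top B)^{1/4}$. Then $\widehat B=bOb$ with $\|O\|\leqslant1$, and therefore
\begin{equation}\label{eq:theta}
|\Tr(\Theta\Delta\Theta\Delta)|\leqslant(1+cK)^2\|b\Delta b\|_\F^2,\qquad\|\Theta-\widehat B\|_1\leqslant2c\|B\|_\F^2.
\end{equation}

Take $\Delta=Q-\bar Q$. Its block $\Delta_{22}$ vanishes. The entries of $b_1\Delta_{12}b_2$ are linear forms in $x$, and those of $b_1\Delta_{11}b_1$ are centered quadratic forms. We have $\|I_d\otimes b_1\|_4^2=\sqrt d\,\|B\|_\F$ and $\|b_2\|_4^2=\|B\|_\F$, so H\"older's inequality gives
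\begin{align*}
\E\|b_1\Delta_{12}b_2\|_\F^2&\leqslant\frac{C_0}d\|(I_d\otimes b_1)H_{12}b_2\|_\F^2\leqslant\frac{C_0}{\sqrt d}\|B\|_\F^2,\\
\E\|b_1\Delta_{11}b_1\|_\F^2&\leqslant\frac\kappa{d^2}\|(I_d\otimes b_1)H_{11}(I_d\otimes b_1)\|_\F^2\leqslant\frac\kappa d\|B\|_\F^2.
\end{align*}
The block $\Delta_{21}$ is bounded like $\Delta_{12}$.

The quantity to bound is the mean of $\mathcal E=\Phi(Q)-\Phi(\bar Q)-\Tr(\Theta(\bar Q)\Delta)$. On $\{\|x\|^2\leqslant2\}$ the segment from $\bar Q$ to $Q$ lies in $\mathcal C_3$, so $|\mathcal E|\leqslant8K^2\|b\Delta b\|_\F^2$. This event contributes at most $CK^2d^{-1/2}\|B\|_\F^2$. On the complement, take $c=2+\|x\|^2\leqslant4(\|x\|^2-1)$. Then $\|\Delta\|\leqslant2c$, and the second bound in \eqref{eq:theta} gives
\[
|\mathcal E|=\Big|\int_0^1\Tr\big[(\Theta(\bar Q+s\Delta)-\Theta(\bar Q))\Delta\big]\mathrm ds\Big|\leqslant8c^2\|B\|_\F^2.
\]
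Since $\Var\|x\|^2\leqslant\kappa/d$, the complement contributes at most $C\|B\|_\F^2/d$.
\end{proof}

\begin{proposition}\label{prop:univ}
Let $\lambda$ be a probability measure on $[0,\infty)$ with finite mean. Then $M$ has limit $\lambda$ if and only if
\begin{equation}\label{eq:logdet}
\frac1n\E F(tA(U))\to\int\log(1+t^2x)\,\lambda(\mathrm dx)\qquad\text{for all }t>0.
\end{equation}
This property is unchanged when the rows of the $Z^{(i)}$ are replaced by Gaussian vectors with the same covariances.
\end{proposition}

\begin{proof}
Let $x$ be column $\alpha$ of $G_i$. Up to a permutation of rows, $tA(U)=A_0+x\otimes B_{i\alpha}$, where $(A_0,B_{i\alpha})$ is independent of $x$ and $B_{i\alpha}$ has $N/d_i$ rows. The number $\E\|B_{i\alpha}\|_\F^2$ is the squared Frobenius norm of the slice of $tU$ with index $\alpha$ on leg $i$, whichever columns have already been replaced. Hence $\sum_\alpha\E\|B_{i\alpha}\|_\F^2=t^2n$.

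Gaussian rows satisfy \eqref{eq:quad} with constant $2C_0^2$. By Lemma \ref{lem:swap}, replacing all the columns one at a time changes the left side of \eqref{eq:logdet} by at most $Ct^2d_{\min}^{-1/6}$. This proves the last assertion. The Efron--Stein inequality and \eqref{eq:lip} also give
\begin{equation}\label{eq:var}
\Var F(tA(U))\leqslant\sum_{i,\alpha}\frac N{d_i}\E\|B_{i\alpha}\|_\F^2\leqslant\frac{kt^2nN}{d_{\min}}=o(n^2).
\end{equation}

If $M$ has limit $\lambda$, then \eqref{eq:logdet} follows by uniform integrability, since $\frac1n\E\Tr M=1$. Conversely, assume \eqref{eq:logdet}. By \eqref{eq:var}, every subsequence has a further one along which $\frac1n\log\det(I+uM)\to\int\log(1+ux)\,\mathrm d\lambda$ almost surely for all rational $u>0$. These functions of $u$ are concave and smooth, so their derivatives converge as well. This is convergence of the Stieltjes transforms on $(-\infty,0)$, which implies weak convergence.
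\end{proof}

\emph{From now on the $Z^{(i)}$ are Gaussian.}

\paragraph{The Wick expansion.}
Fix $r\geqslant1$ and consider the pairings
\[
\pi_0=\{\{1,2\},\dots,\{2r-1,2r\}\},\qquad\sigma=\{\{2,3\},\dots,\{2r,1\}\}.
\]
Let $\bpi=(\pi_1,\dots,\pi_k)$ be a tuple of pairings of $[2r]$. Denote by $\langle V_1,\dots,V_{2r}\rangle_{\bpi}$ the number obtained by contracting leg $i$ of $V_v$ with leg $i$ of $V_w$, for all $0\leqslant i\leqslant k$ and $\{v,w\}\in\pi_i$. Since $\E(G_i)_{a\alpha}(G_i)_{b\beta}=\Sigma^{(i)}_{ab}\delta_{\alpha\beta}/d_i$, Wick's formula gives
\begin{equation}\label{eq:wick}
\frac1N\E\Tr\big[A(V_1)A(V_2)^\top\cdots A(V_{2r-1})A(V_{2r})^\top\big]=\sum_{\bpi}w_{\bpi},
\end{equation}
where
\[
w_{\bpi}=\frac{\langle V_1,\dots,V_{2r}\rangle_{\bpi}}{N^{r+1}}\prod_{i=1}^k\prod_c\Tr\big[(\Sigma^{(i)})^{|c|/2}\big].
\]
Here $c$ runs over the cycles of the multigraph $\pi_i\cup\sigma$, and $|c|$ is the number of vertices of $c$. Since $\Tr\Sigma^j=\prod_i\Tr(\Sigma^{(i)})^j$, \emph{the expansion for $\widetilde A$ consists exactly of the terms with $\pi_1=\dots=\pi_k$}.

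For $j\in[2r]$, order the vertices as $j,j+1,\dots,2r,1,\dots,j-1$. A vertex \emph{opens} in a pairing if it comes before its partner. Let $S_j(v)$ be the set of $i\in[k]$ such that $v$ opens in exactly one of $\pi_i$ and $\pi_0$. The first and last vertices have $S_j(v)=\emptyset$.

\begin{lemma}\label{lem:wick}
Let $c_i$ be the number of cycles of $\pi_i\cup\sigma$. For every $j\in[2r]$,
\begin{equation}\label{eq:sweep}
|w_{\bpi}|\leqslant C_0^{kr}\prod_{i=1}^kd_i^{e_i}\prod_{v=1}^{2r}\|V_v\|_{(S_j(v))},\qquad e_i\coloneqq c_i-1-\tfrac12\#\{v:i\in S_j(v)\}\leqslant0.
\end{equation}
If $\pi_1,\dots,\pi_k$ are not all equal, then $S_j(v)$ is proper for some $j$ and $v$.
\end{lemma}

Bounds of this type for a single pairing appear in \cite{HT99,Buc01}. The freedom to choose $j$ is what detects a disagreement between two pairings.

\begin{proof}
Go through the vertices in order. View $V_v$ as an operator from the legs on which $v$ does not open to those on which it opens, tensored with the identity on the edges that pass over $v$. The contraction is the composition of these operators. The operator at $v$ is the flattening $(V_v)_{S_j(v)}$ or its transpose. Therefore
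\[
|\langle V_1,\dots,V_{2r}\rangle_{\bpi}|\leqslant\prod_v\|V_v\|_{(S_j(v))}\prod_id_i^{\,r-\frac12\#\{v:\,i\in S_j(v)\}}.
\]
The traces of powers of $\Sigma^{(i)}$ contribute at most $C_0^rd_i^{c_i}$, which proves the first inequality.

In a cycle of $\pi_i\cup\sigma$, the earliest vertex opens in both $\pi_i$ and $\sigma$, and the latest opens in neither. Among these $2c_i$ vertices, at least $2c_i-2$ are neither first nor last in the whole order. The partners of such a vertex $v$ in $\pi_0$ and $\sigma$ are its two neighbors, so it opens in exactly one of $\pi_0$ and $\sigma$. Hence $i\in S_j(v)$, and $e_i\leqslant0$.

Finally, suppose that $\pi_i(v)\neq\pi_{i'}(v)$. After exchanging $i$ and $i'$ if needed, the vertices $\pi_{i'}(v),v,\pi_i(v)$ are in cyclic order. For $j=\pi_{i'}(v)$, the vertex $v$ opens in $\pi_i$ but not in $\pi_{i'}$. Thus $S_j(v)$ contains exactly one of $i$ and $i'$.
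\end{proof}

\paragraph{Truncation of all flattenings.}
Lemma \ref{lem:wick} involves all the flattenings, whereas \eqref{eq:split} truncates only one and may enlarge another. This is an instance of the simultaneous smoothing problem of \cite{DF13}, whose general form is false \cite{Col26}. We only need thresholds that are multiplicative in $S$, and we can afford to lose a constant. The proof of this case combines the Fock space decomposition of \cite{HP93} with the device of truncating and projecting back used in \cite{HM07}.

\begin{lemma}\label{lem:trunc}
Let $a,\eta>0$. Suppose that for each $S\subseteq[k]$ there is a tensor $V^S$ with $\|V^S\|_{(S)}\leqslant a$ and $|V-V^S|\leqslant\eta$. Then there is a tensor $V'$ with $\|V'\|_*\leqslant2^{k+1}a$ and $|V-V'|\leqslant2\cdot4^k\eta$.
\end{lemma}

\begin{proof}
Let $\ell^{(i)}_{b\beta}$, for $b\in[d_i]$ and $\beta\in[m_i]$, be the left creation operators on the full Fock space over $\mathbb C^{d_i}\otimes\mathbb C^{m_i}$. For each $i$ they are isometries with orthogonal ranges. Let them act on the tensor product of the $k$ Fock spaces, with vacuum $\Omega$. The operators $s^{(i)}_{b\beta}=\ell^{(i)}_{b\beta}+\ell^{(i)*}_{b\beta}$ generate a von Neumann algebra $\mathcal M$, on which $\varphi=\langle\Omega,\cdot\,\Omega\rangle$ is a trace \cite{VDN92}. For multi-indices over a subset of $[k]$, write $s_{\bb\bbe}=\prod_is^{(i)}_{b_i\beta_i}$. The vectors $s_{\bb\bbe}\Omega$ are orthonormal.

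For a matrix $X$ with operator entries, put $\|X\|_\Omega^2=\frac1N\sum_{u,p}\|X_{up}\Omega\|^2$. We always have $\|XX'\|_\Omega\leqslant\|X\|\|X'\|_\Omega$. If all entries lie in $\mathcal M$, the trace property also gives $\|XX'\|_\Omega\leqslant\|X\|_\Omega\|X'\|$.

Consider the $d_i\times m_i$ matrices $\Lambda_i=d_i^{-1/2}(\ell^{(i)}_{b\beta})$, $\Lambda_i'=d_i^{-1/2}(\ell^{(i)*}_{b\beta})$ and $\Gamma_i=\Lambda_i+\Lambda_i'$. Each $\Lambda_i$ is an isometry. For a tensor $D$, define
\[
\sA(D)=\Big(\bigotimes_i\Gamma_i\Big)D=\sum_{S\subseteq[k]}\sA_S(D),\qquad\sA_S(D)=\Big(\bigotimes_{i\in S}\Lambda_i\otimes\bigotimes_{i\notin S}\Lambda_i'\Big)D.
\]
Then $\|\sA(D)\|_\Omega=|D|$. We claim that, for every projection $q\in M_n(\mathcal M)$,
\begin{equation}\label{eq:fock1}
\|\sA_S(D)\|\leqslant\|D\|_{(S)},\qquad\|\sA_S(D)q\|_\Omega\leqslant2^k|D|.
\end{equation}
For the first bound, $\sqrt{d_{S^c}}\,\sA_S(D)$ is a composition of three maps. The first is the contraction $(\xi_p)_p\mapsto(\prod_{i\notin S}\ell^{(i)*}_{b_i\beta_i}\xi_p)_{\bb,\bbe,p}$. The second is $D_S$, acting on the indices $(\bbe,p)$. The third is the isometry $\bigotimes_{i\in S}\Lambda_i$. For the second bound, substitute $\Lambda_i'=\Gamma_i-\Lambda_i$. This writes $\sA_S(D)$ as a signed sum of at most $2^k$ terms. Each is an isometry applied to a matrix $X=(\bigotimes_{i\in S'}I\otimes\bigotimes_{i\notin S'}\Gamma_i)D$. The entries of $X$ lie in $\mathcal M$, so $\|Xq\|_\Omega\leqslant\|X\|_\Omega=|D|$.

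Next, for $X\in M_{N\times n}(\mathcal M)$, define a tensor by $(\Pi X)_{\bal p}=N^{-1/2}\operatorname{Re}\sum_{\ba}\varphi(s_{\ba\bal}X_{\ba p})$. We claim that
\begin{equation}\label{eq:fock2}
\Pi\sA(D)=D,\qquad|\Pi X|\leqslant\|X\|_\Omega,\qquad\|\Pi X\|_*\leqslant\|X\|.
\end{equation}
The first two statements hold because $\Pi$ is the real adjoint of the isometry $\sA$. For the third, fix $S$. Let $\ba,\bal$ now be multi-indices over $S$, and $\bb,\bbe$ over $S^c$. For real unit vectors $x$ and $y$, set
\[
\xi_{\bb}=\sum_{\ba,\bal}x_{\bal}\,e_{(\ba,\bb)}\otimes s_{\ba\bal}\Omega,\qquad\zeta_{\bb}=\sum_{\bbe,p}y_{\bbe p}\,e_p\otimes s_{\bb\bbe}\Omega.
\]
These vectors have norms $\sqrt{d_S}$ and $1$. By the trace property,
\[
\langle x,(\Pi X)_Sy\rangle=N^{-1/2}\operatorname{Re}\sum_{\bb}\langle\xi_{\bb},X\zeta_{\bb}\rangle\leqslant N^{-1/2}d_{S^c}\sqrt{d_S}\,\|X\|=\sqrt{d_{S^c}}\,\|X\|.
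\]

Now let $q$ be the spectral projection of $(\sA(V)^*\sA(V))^{1/2}$ on $(2^{k+1}a,\infty)$. By \eqref{eq:fock1},
\begin{align*}
\|\sA(V)q\|_\Omega&\leqslant\sum_S\big(\|\sA_S(V^S)q\|_\Omega+\|\sA_S(V-V^S)q\|_\Omega\big)\\
&\leqslant2^ka\|q\|_\Omega+4^k\eta\leqslant\tfrac12\|\sA(V)q\|_\Omega+4^k\eta.
\end{align*}
Thus $\|\sA(V)q\|_\Omega\leqslant2\cdot4^k\eta$. By \eqref{eq:fock2}, the tensor $V'=\Pi(\sA(V)(1-q))$ has both required properties.
\end{proof}

\paragraph{Sufficiency of the condition.}
We can now compare $M$ with $\widetilde M$.

\begin{proposition}\label{prop:suff}
If \eqref{eq:C} holds, then $\E F(tA(U))-\E F(t\widetilde A(U))=o(n)$ for every $t>0$.
\end{proposition}

\begin{proof}
Fix $K>0$ and let $P=\one(R\leqslant K)$. Since $\rank(I-P)\leqslant n/K$, \eqref{eq:lip} shows that replacing $U$ by $UP$ changes each expectation by at most $tn/\sqrt K$. It therefore suffices to treat $UP$.

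We have $\|UP\|_{([k])}\leqslant\sqrt K$ and $|UP|^2\leqslant n/N$. For proper $S$, use \eqref{eq:split} with $a\to0$ slowly enough that $\theta_S(a)\to0$. Multiplication by $P$ on leg $0$ increases none of our norms, so $\|U^\leqslant P\|_{(S)}\to0$ and $|U^>P|\to0$. Lemma \ref{lem:trunc} then gives a bounded sequence $V$ with $|UP-V|\to0$. By \eqref{eq:lip}, replacing $UP$ by $V$ changes each expectation by at most $tN|UP-V|=o(n)$. Moreover, for each proper $S$, the choice $V'=U^\leqslant P$ gives
\begin{equation}\label{eq:small}
V=V'+V'',\qquad\|V'\|_{(S)}\to0,\qquad|V''|\to0.
\end{equation}

Consider a term of \eqref{eq:wick} with all $V_v=V$ and with $\pi_1,\dots,\pi_k$ not all equal. Choose $j$ and $v$ such that $S=S_j(v)$ is proper, and insert \eqref{eq:small} at the vertex $v$ only. The part containing $V'$ tends to zero by \eqref{eq:sweep} for the order starting at $j$. The part containing $V''$ tends to zero by \eqref{eq:sweep} for the order starting at $v$. Hence
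\[
\frac1n\E\Tr M(V)^r-\frac1n\E\Tr\widetilde M(V)^r\to0\qquad\text{for every }r.
\]
The second term is at most $(\|V\|^2\|\Sigma\|)^r\frac1n\E\Tr(YY^\top/N)^r$, so its upper limit grows at most exponentially in $r$. Along any subsequence on which all moments converge, the two expected eigenvalue distributions thus converge to the same compactly supported law. Their means are bounded, so their integrals of $\log(1+t^2x)$ have the same limit.
\end{proof}

\paragraph{Necessity of the condition.}
In this paragraph we assume that $\rho$ has mean one and that $M$ has limit $\lambda=\rho\boxtimes\nu$. Then $\lambda$ has mean one. We first show that eigenvalues of $T_S$ much larger than $d_{S^c}$ would lower this mean.

\begin{lemma}\label{lem:tight}
For every $S\subseteq[k]$, we have $\lim_{K\to\infty}\limsup_n\theta_S(K)=0$. Consequently, for every $\eta>0$ there is a bounded sequence $V$ with $\limsup_n|U-V|\leqslant\eta$.
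\end{lemma}

\begin{proof}
Use \eqref{eq:split} with $a=K$. The matrix $A(U^>)$ has rank at most $d_{S^c}\rank P_{S,K}\leqslant n/K$. Interlacing of singular values gives
\[
\frac1n\E\Tr\min(M,\sqrt K)\leqslant\frac1n\E\Tr M(U^\leqslant)+\frac1{\sqrt K}=1-\theta_S(K)+\frac1{\sqrt K}.
\]
The left side converges to $\int\min(x,\sqrt K)\,\mathrm d\lambda$, which tends to one as $K\to\infty$. This proves the first claim. The second follows from \eqref{eq:split} and Lemma \ref{lem:trunc}.
\end{proof}

Eigenvalues of order $d_{S^c}$ would instead increase the variance. To see this we use a Hoeffding decomposition, which is applied to tensor products of random maps in \cite{CW24}. Put $\tau=\frac1N\E\Tr$ and $W_i=G_i^\top G_i-I$, and write
\[
M(V)=\sum_{S\subseteq[k]}M_S(V),\qquad M_S(V)=V^\top\Big(\bigotimes_{i\in S}W_i\otimes\bigotimes_{i\notin S}I\Big)V.
\]
The matrix $M_S(V)$ is centered if $S\neq\emptyset$, and $\tau(M_S(V)M_{S'}(V'))=0$ if $S\neq S'$. With $\chi_i=\frac1{d_i}\Tr(\Sigma^{(i)})^2\in[1,C_0^2]$, we have
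\[
\E(W_i)_{\alpha\beta}(W_i)_{\alpha'\beta'}=\frac{\chi_i}{d_i}(\delta_{\alpha\alpha'}\delta_{\beta\beta'}+\delta_{\alpha\beta'}\delta_{\beta\alpha'}).
\]
This has two consequences. First, $\E(v^\top(\bigotimes_iW_i)v')^2\leqslant C\|v\|^2\|v'\|^2/N$ for all vectors $v,v'$. Summing over pairs of columns,
\begin{equation}\label{eq:top}
\tau\big((M_{[k]}(U)-M_{[k]}(V))^2\big)\leqslant C|U-V|^2(|U|+|V|)^2.
\end{equation}
Second, let $\chi=\prod_i\chi_i$. The $(p,q)$ entry of $M_{[k]}(U)$ has variance $\frac\chi N\prod_i(1+(T^{(i)}_{pq})^2)$, while that of $\widetilde M$ has variance $\frac\chi N(1+R_{pq}^2)$. Hence
\begin{equation}\label{eq:budget}
\tau\big((\widetilde M-R)^2\big)\leqslant\tau\big(M_{[k]}(U)^2\big).
\end{equation}

So the top component already accounts for all the variance of the separable model, and the proper components should be negligible. Weak convergence does not control second moments, which may even be infinite in the limit. We therefore prove a dual form of this statement.

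\begin{lemma}\label{lem:dual}
Let $\Xi$ be a sequence of centered symmetric random matrices such that $\tau(\Xi^2(I+M+R))$ is bounded. Then
\begin{equation}\label{eq:dual}
\limsup_n\Big[2\tau(\Xi M)-\tau(\Xi^2)-\tau\big(M_{[k]}(U)^2\big)\Big]\leqslant0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi_K(x)=x^2-(x-K)_+^2$, and let $\mathcal B_K$ be the set of symmetric matrices of norm at most $K$. For $D\succeq0$,
\begin{equation}\label{eq:huber}
\Tr\phi_K(D)=\|D\|_\F^2-\operatorname{dist}_\F(D,\mathcal B_K)^2=\max_{B\in\mathcal B_K}\Tr(2BD-B^2),
\end{equation}
and the maximum is attained at $B=\min(D,K)$. The function $\phi_K(x)-2Kx$ is bounded and continuous on $[0,\infty)$. The matrices $M$ and $\widetilde M$ have the same limit, and both have mean $R$. Thus $\tau\phi_K(M)=\tau\phi_K(\widetilde M)+o(1)$. The squared distance in \eqref{eq:huber} is convex, so Jensen's inequality gives $\tau\phi_K(\widetilde M)\leqslant\tau\phi_K(R)+\tau((\widetilde M-R)^2)$. With \eqref{eq:budget}, we obtain
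\begin{equation}\label{eq:upper}
\tau\phi_K(M)\leqslant\tau\phi_K(R)+\tau\big(M_{[k]}(U)^2\big)+o(1).
\end{equation}

Suppose first that $\|\Xi\|\leqslant K_0$ almost surely, for all $n$. Take $K\geqslant2K_0$ and $P=\one(R\leqslant K/2)$. The matrix $B=\min(R,K)+P\Xi P$ is block diagonal with respect to $P$ and belongs to $\mathcal B_K$. Inserting it in \eqref{eq:huber}, and using $\E M=R$ and $\E\Xi=0$, gives
\[
\tau\phi_K(M)\geqslant\tau\phi_K(R)+2\tau(\Xi PMP)-\tau(\Xi^2).
\]
Since $PMP=M(UP)$, we also have
\[
|\tau(\Xi(M-PMP))|\leqslant2K_0|U|\,|U-UP|=2K_0\frac nN\sqrt{\theta_{[k]}(K/2)}.
\]
Compare with \eqref{eq:upper}, let $n\to\infty$, and then let $K\to\infty$. Lemma \ref{lem:tight} yields \eqref{eq:dual}.

In general, set $\Xi_K=\Xi\,\one(|\Xi|\leqslant K)$ by functional calculus, and apply the bounded case to $\Xi'=\Xi_K-\E\Xi_K$. We have $\tau(\Xi'^2)\leqslant\tau(\Xi^2)$. Since $\pm(\Xi-\Xi_K)\preceq\Xi^2/K$ and $M,R\succeq0$,
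\[
|\tau((\Xi-\Xi')M)|=|\tau((\Xi-\Xi_K)(M-R))|\leqslant\tau(\Xi^2(M+R))/K.
\]
Letting $K\to\infty$ concludes the proof.
\end{proof}

\begin{proposition}\label{prop:nec}
If $\rho$ has mean one and $M$ has limit $\rho\boxtimes\nu$, then \eqref{eq:C} holds.
\end{proposition}

\begin{proof}
Fix a proper $S$, two bounded sequences $V$ and $V'$, and $s>0$. We apply Lemma \ref{lem:dual} to
\[
\Xi=M_{[k]}(V')+sM_S(V).
\]
To check its hypothesis, note that each pair of $\sigma$ in \eqref{eq:wick} carries one factor $G_i^\top G_i$ for each $i$. Replacing this factor by $I$ keeps exactly the terms in which $\pi_i$ contains that pair, and replacing it by $W_i$ keeps the others. Hence $\tau(\Xi^2M)=\frac1N\E\Tr[A(U)\Xi^2A(U)^\top]$ and $\tau(\Xi^2R)$ are fixed linear combinations of terms $w_{\bpi}$ with $r=3$. In these terms $U$ occupies vertices $1$ and $6$, and bounded tensors occupy the others. They are bounded by \eqref{eq:sweep} with $j=1$, where $U$ enters only through $|U|$. The bound on $\tau(\Xi^2)$ also follows from \eqref{eq:sweep}.

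By orthogonality, the bracket in \eqref{eq:dual} equals
\[
2s\,\tau\big(M_S(U)M_S(V)\big)-s^2\tau\big(M_S(V)^2\big)-\tau\big((M_{[k]}(U)-M_{[k]}(V'))^2\big).
\]
By Lemma \ref{lem:tight} and \eqref{eq:top}, we can choose $V'$ to make the last term arbitrarily small. The coefficient of $s^2$ is bounded. Dividing by $s$ and letting $s\to0$, we get
\begin{equation}\label{eq:neg}
\limsup_n\tau\big(M_S(U)M_S(V)\big)\leqslant0.
\end{equation}

We compute this quantity from \eqref{eq:wick} with the tensors $(U,V,V,U)$. The terms kept are those with $\pi_i=\sigma$ for $i\notin S$ and $\pi_i\neq\sigma$ for $i\in S$. If some $\pi_i$ equals $\{\{1,3\},\{2,4\}\}$, then $e_i=-1$ for $j=1$, and the term is $O(1/d_{\min})$. The only other term has $\pi_i=\pi_0$ for all $i\in S$. Therefore
\[
\tau\big(M_S(U)M_S(V)\big)=\frac{\prod_{i\in S}\chi_i}{Nd_S}\,\big\|U_{S^c}V_{S^c}^\top\big\|_\F^2+o(1).
\]
Combine this with \eqref{eq:neg} and exchange the names of $S$ and $S^c$. We find that $\|U_SV_S^\top\|_\F^2=o(Nd_{S^c})$ for every proper $S$ and every bounded $V$. By \eqref{eq:split},
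\begin{align*}
n\,\theta_S(\eps)=\Tr(P_{S,\eps}U_SU_S^\top)&\leqslant\sqrt{\frac n{\eps\,d_{S^c}}}\,\|U_SV_S^\top\|_\F+\|U\|_\F\|U-V\|_\F\\
&=o(n)+\sqrt{nN}\,|U-V|.
\end{align*}
By Lemma \ref{lem:tight}, $\limsup_n|U-V|$ can be made arbitrarily small. Hence $\theta_S(\eps)\to0$.
\end{proof}

It remains to assemble these results.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:univ}, we may assume that the data are Gaussian. Theorem \ref{thm:sep} and $\frac1n\E\Tr\widetilde M=1$ give \eqref{eq:logdet} for $\widetilde A$, with $\lambda=\rho\boxtimes\nu$. Under \eqref{eq:C}, Proposition \ref{prop:suff} transfers this to $A$, and Proposition \ref{prop:univ} shows that $M$ has limit $\rho\boxtimes\nu$. The converse is Proposition \ref{prop:nec}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:time}]
(i) For nonempty $S$, the matrix $T_S$ is Toeplitz, and its symbol $f_S$ is the convolution of the $f_i$ with $i\in S$. By Szeg\H o's theorem for real integrable symbols \cite{TZ98}, its eigenvalue distribution converges weakly to the law of $f_S(\omega)$. This law has mean $1=\frac1n\Tr T_S$, so the eigenvalues are uniformly integrable. For proper $S$ we have $d_{S^c}\to\infty$, and \eqref{eq:C} follows.

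(ii) The matrix $R$ is within $o(1)$ in norm of $(r^{|p-q|})_{p,q}$, so it has limit $\rho$, which has mean one. The entries of $T_S$ are $e^{-|p-q|/h_S}$, where $h_S=(\sum_{i\in S}h_i^{-1})^{-1}$ is within a factor $k$ of $\min_{i\in S}h_i$. Since $\|T_S\|\leqslant1+2h_S$, the stated condition implies \eqref{eq:C}.

If the condition fails for some $S$, then $h\coloneqq\min(h_S,n)\geqslant c\,d_{S^c}$ along a subsequence, for some $c>0$. Each row of $T_S$ has at least $h$ entries that are at least $e^{-1}$, and $\|T_S\|\leqslant3h$ for large $n$. Thus
\[
e^{-2}h\leqslant\frac1n\Tr T_S^2\leqslant\eps\,d_{S^c}+3h\,\theta_S(\eps),
\]
and \eqref{eq:C} fails for $\eps<ce^{-2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:design}]
The tuples are distinct, so $R=I$ and $\rho=\delta_1$. Up to a permutation, $T_S$ is block diagonal with all-ones blocks, and the block containing $p$ has size $\deg_S(p)$. Hence $\theta_S(\eps)=\frac1n\#\{p:\deg_S(p)>\eps\,d_{S^c}\}$, and Theorem \ref{thm:main} applies.
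\end{proof}

\end{document}
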